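# Learning without Memory and Fractal Regret Rates for Online Quadratic Optimization with Asymmetric Information Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system driven by finitely many noise values with unknown probabilities can be controlled with $O(\ln T)$ regret by storing a running estimate of those probabilities. We ask how much memory such learning needs. With exact state measurements it needs none: a static feedback that keeps its estimate in the state of the plant attains the same regret. Suppose next that a fully actuated plant of order $n$ is measured with errors of size $\epsilon$, and that the controller has $S$ internal states. We bound the best regret per step, down to the level $\epsilon^2$, in terms of $N=S\epsilon^{-n}$ and the fractal geometry of the optimal closed loop. If its attractor is self-similar without overlaps and has dimension $d$, the exact order is $(N^2\ln^dN)^{-1/(n+d)}$. The exponent is also determined for typical self-affine attractors with contraction below $1/2$. For scalar plants, it depends on the arithmetic of the closed-loop pole.

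**Index Terms.** Asymmetric information, finite memory, static feedback, regret analysis, self-affine measure.

## I. Introduction

In pursuit-evasion and product pricing, a well-informed agent often faces an opponent who randomizes among finitely many actions. Tan and Wong [1] modelled this asymmetric information structure as a quadratic optimization problem whose noise has a known finite alphabet and unknown probabilities. They showed that feeding the sample mean into the optimal policy gives regret $O(\ln T)$, whereas the linear feedback that keeps no estimate has linear regret.

This comparison suggests that a controller must have memory in order to learn. In this paper we ask whether that is so, and what a shortage of memory costs.

The planar predator-prey example of [1] illustrates the answer. The relative position obeys
$$x(t+1)=x(t)+u(t)+w(t),\qquad w(t)\in\{(\pm1,0)',(0,\pm1)'\},\tag{1}$$
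and the stage cost is $\|x(t)\|^2+\|u(t)\|^2$. Let the predator see $x(t)$ with an error of size $\epsilon$ and remember nothing. We prove that the least regret per step it can guarantee has exact order
$$\epsilon^{1.162\ldots}\,(\ln 1/\epsilon)^{-0.418\ldots}.$$

A rough count explains the first exponent. If the statistics are known, the state moves on a Cantor set of dimension $d=1.440\ldots$, shifted in proportion to the mean of the noise. To imitate this motion within $h$, the predator must know the shift ($h^{-2}$ cases) and its place on the Cantor set ($h^{-d}$ cases). One measurement distinguishes $\epsilon^{-2}$ cases. Equating the counts gives $h^2=\epsilon^{4/(2+d)}$.

Since [1], polylogarithmic regret has been obtained for changing costs [2], adversarial disturbances [3] and partial observation [4]. These algorithms all update stored real parameters. In statistics, Leighton and Rivest [5] showed that a randomized $S$-state machine estimates the bias of a coin with optimal mean square error of order $1/S$; see [6] for later work. There the learner has no plant to act on. Data-rate theory [7], [8] restricts the channel between sensor and actuator, and Fox and Tishby [9] optimize memoryless and retentive linear-Gaussian controllers under information constraints, with known statistics.

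The idea of sending information through the plant is not ours. It goes back to Witsenhausen [10] and was developed by Grover [11]. Bismut [12] and Sandell and Athans [13] hid messages in negligible perturbations of the control, and Peshkin, Meuleau and Kaelbling [14] studied agents that use their environment as memory. The link between quantization and dimension is also classical [15]. Our contribution is a matching pair of regret bounds for a learning controller that stores information in this way. To our knowledge, no such trade-off between memory, sensor resolution and regret was known.

Section II treats exact state feedback. Section III treats noisy measurements and contains the main results. Section IV gives two examples, and Section V concludes. The longer proofs are in the appendices.

*Notation:* The superscript $'$ denotes transpose, $\|x\|_\Upsilon^2=x'\Upsilon x$, and $\mathbb B(z,r)$ is a closed Euclidean ball. Positive constants $c,C$ may change from line to line. They depend on the problem data and on any exponent fixed in a statement, but never on $p,T,\epsilon,S$. We write $a\asymp b$ if $cb\le a\le Cb$. Statements involving $\epsilon$ hold for $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is such a constant. The dimension $\dim\nu$ of a measure is the least Hausdorff dimension of a Borel set of full measure.

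## II. State Feedback Control without Memory

### A. Problem Formulation

The plant is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=x_0\in\mathbb R^n,$$
with $A,B,x_0$ known. The $w(t)$ are i.i.d. on a known alphabet $\mathcal W=\{w_1,\dots,w_M\}$ of distinct points. Their probability vector $p$ is unknown. Write $\mu=\mu_p$ for their mean and $C_w$ for their covariance. For $T\ge1$, the index function and the regret are
$$J_T=\sum_{t=0}^T\mathbf E\big[x'(t)Qx(t)+u'(t)Ru(t)\big],\qquad Reg_T(p)=J_T-J_T^*,$$
where $J_T^*$ is the optimal cost when $p$ is known and the state is observed exactly. We assume throughout:

*H1) $Q\ge0$, $R>0$, and $(A,Q^{1/2})$ is observable.*

*H2) $B$ is square and nonsingular, and $\mathcal W$ affinely spans $\mathbb R^n$.*

### B. Preparatory Results

Let $P>0$ be the stabilizing solution of $P=A'PA+Q-A'PB\Upsilon^{-1}B'PA$, where $\Upsilon=R+B'PB$. Define
$$K=\Upsilon^{-1}B'PA,\qquad \bar A=A-BK,\qquad \Pi=(I-\bar A')^{-1}P,$$
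$$F=\Upsilon^{-1}B'\Pi,\qquad G=-(I-\bar A)^{-1}BF,\qquad D=F'\Upsilon F.$$
The matrix $\bar A$ is Schur stable, and $F$ and $G$ are nonsingular.

Extend the i.i.d. sequence $w$ to negative times, and put
$$\xi(t)=\sum_{i\ge0}\bar A^iw(t-1-i).$$
The law $\nu_p$ of $\xi(t)$ is a self-affine measure. It is supported on the attractor $\Lambda$ of the maps $\xi\mapsto\bar A\xi+w_i$. We write $\xi$ for a variable with this law and $\xi^{(m)}$ for the sum of its first $m$ terms.

Introduce the control error, the state error and the post-control state:
$$e(t)=u(t)+Kx(t)+F\mu,\quad \tilde x(t)=x(t)-G\mu-\xi(t),\quad z(t)=Ax(t)+Bu(t).$$
Substitution gives
$$\tilde x(t+1)=\bar A\tilde x(t)+Be(t)=z(t)-G\mu-\bar A\xi(t).\tag{2}$$
Let $\Sigma_k=\sum_{0\le t<k}\mathbf E\|e(t)\|_\Upsilon^2$. Since $B$ is nonsingular, $\bar A$ is stable and $\|\tilde x(0)\|\le C$, (2) and Young's convolution inequality yield
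$$c\,\Sigma_k\le\sum_{t=0}^k\mathbf E\|\tilde x(t)\|^2\le C(1+\Sigma_k).\tag{3}$$

The next lemma is a stationary form of [1, Proposition 1].

**Lemma 1.** There is a constant $\ell$ such that every causal policy, possibly using randomness independent of $w$, satisfies
$$\tfrac12\Sigma_{T+1-\ell}-C\le Reg_T(p)\le\Sigma_{T+1}+C.$$

**Proof.** See Appendix A. □

### C. Learning Based Control Policy and Regret Analysis

With exact measurements, the device of [12], [13] makes memory unnecessary.

**Theorem 1.** There is a Borel map $f$ such that the static feedback $u(t)=f(x(t))$ satisfies, for all $p$ and $T$,
$$Reg_T(p)\le\mathbf{Tr}(DC_w)\ln T+C.\tag{4}$$

**Proof.** List the finite words $\omega$ over $\mathcal W$ by increasing length. Let $\bar\omega$ be the average of the letters, with value $0$ for the empty word, and put $x_\emptyset=x_0$.

On reaching $\omega$, choose $u_\omega$ within $2^{-|\omega|}$ of $-Kx_\omega-F\bar\omega$ so that the points $x_{\omega w_i}=Ax_\omega+Bu_\omega+w_i$ differ from all points defined earlier. This excludes only finitely many values of $u_\omega$. The map $\omega\mapsto x_\omega$ is then injective, so we may set $f(x_\omega)=u_\omega$, and $f=0$ elsewhere.

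In closed loop, $e(t)=-F(\hat\mu(t)-\mu)+O(2^{-t})$, where $\hat\mu(t)$ is the mean of the first $t$ noises. Since $\mathbf E\|F(\hat\mu(t)-\mu)\|^2_\Upsilon=\mathbf{Tr}(DC_w)/t$ for $t\ge1$, Lemma 1 gives (4). □

**Remark 1.** The leading constant in (4) is that of the learning policy in [1, Theorem 2]. The construction uses unlimited precision, however, so the substantial question is how much of it survives sensor noise.

## III. Output Feedback Control with Finite Memory

### A. Problem Formulation

The controller now observes $y(t)=x(t)+v(t)$. A nonsingular output matrix, as in [1], reduces to this case.

*H3) The $v(t)$ are i.i.d. and independent of $w$. They satisfy $\|v(t)\|\le\epsilon$ and have a density bounded by $\kappa\epsilon^{-n}$, where $\kappa$ is a constant.*

An *$S$-state policy* is a Borel map $f$, used as
$$(u(t),s(t+1))=f(y(t),s(t)),\qquad s(t)\in\{1,\dots,S\},\quad s(0)=1.$$
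For $S=1$ it is a static output feedback. A *time-varying* $S$-state policy may use a different map $f_t$ at each time. Put
$$N=S\epsilon^{-n},\qquad \rho(\epsilon,S)=\inf_f\ \limsup_{T\to\infty}\frac1T\sup_pReg_T(p).$$

We call a rate $\psi(N)$ *achievable* if, for all $\epsilon$ and $S$, some $S$-state policy satisfies
$$\sup_pReg_T(p)\le C\big(\psi(N)+\epsilon^2\big)T+C\epsilon^{-4M-2}\quad\text{for all }T.\tag{5}$$
We call it *unavoidable* if every $S$-state policy, even a time-varying one, satisfies
$$\sup_pReg_T(p)\ge\big(c\,\psi(N)-C\epsilon^2\big)T-C\quad\text{for all }T.\tag{6}$$
If both hold, then $\rho(\epsilon,S)+\epsilon^2\asymp\psi(N)+\epsilon^2$.

### B. Preparatory Results

An *automaton* consists of a finite set of nodes, an initial node $a(0)$, a transition rule $a(t+1)=\delta(a(t),w(t))$, and a target $z_a\in\mathbb R^n$ for each node $a$. Its *load at scale $h$* is the largest number of nodes whose targets lie in one ball of radius $h$. The plant and the controller can jointly run any automaton of small load.

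**Lemma 2.** There is a constant $c_0$ with the following property. If $\epsilon\le h\le1$ and an automaton has load at most $c_0Nh^n$ at scale $h$, then some $S$-state policy achieves $\|z(t)-z_{a(t)}\|\le Ch$ for all $t$.

**Proof.** See Appendix B. □

The lower bounds rest on a volume count.

**Lemma 3.** Let $0<h\le1$, and let $\mathcal P$ be a nonempty finite set of probability vectors whose means are pairwise more than $2h$ apart. Suppose that for each $p\in\mathcal P$ there is a measure $\sigma_p\le\nu_p$ of total mass at least $\alpha$ that gives mass at most $\eta$ to every ball of radius $h$. Let $U$ be the closed $h$-neighborhood of $\bigcup_{p\in\mathcal P}(\Lambda+G\mu_p)$. If
$$\kappa N\eta\,\mathrm{vol}(U)\le\tfrac12\alpha|\mathcal P|,\tag{7}$$
then every time-varying $S$-state policy satisfies
$$\frac1{|\mathcal P|}\sum_{p\in\mathcal P}Reg_T(p)\ge(c\alpha h^2-C\epsilon^2)T-C.$$

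**Proof.** See Appendix C. □

### C. Learning Based Control Policy and Regret Analysis

We first show that $O(\ln T)$ accurate digits suffice for the regret of Theorem 1.

**Proposition 1.** If $\epsilon\le cT^{-1-M/n}$, some static output feedback satisfies (4) at horizon $T$ for every $p$.

**Proof.** Put $h=1/T$. A node consists of the letter counts so far and a target in $h\mathbb Z^n$, both initially zero. After a letter $w$, update the counts and their mean $\hat\mu$, and replace the target $z$ by a lattice point nearest to $\bar A(z+w)-BF\hat\mu$. Stop updating after $T$ letters.

The load is at most $C(T+1)^M$, so Lemma 2 applies. Since $Be(t)=z(t)-\bar Ax(t)+BF\mu$, we obtain $e(t)=-F(\hat\mu(t)-\mu)+O(h)$ for $1\le t\le T$, while $e(0)=O(1)$. Lemma 1 gives (4). □

For fixed $\epsilon$ and long horizons, choose an accuracy $h\in[\epsilon,1]$ and use an automaton with two stages.

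*Learning stage.* Let $\tau=\lceil h^{-2}\rceil$. For $t<\tau$, the node is the vector of letter counts. There are at most $\tau^M$ such nodes. Their targets are placed along a ray from the origin at spacing $3$, so they add at most one to the load. At time $\tau$ the sample mean is rounded to $\hat\mu\in h\mathbb Z^n$ and frozen. It satisfies $\mathbf E\|\hat\mu-\mu\|^2\le Ch^2$.

*Tracking stage.* For $t\ge\tau$, the node consists of $\hat\mu$ and a finite description of an approximation $\hat\xi(t)$ to $\xi(t)$. Its target is $G\hat\mu+\bar A\hat\xi(t)$.

Suppose that Lemma 2 applies. By (2), $\tilde x(t+1)$ is $O(\tau^M)$ for $t<\tau$, and afterwards it equals $G(\hat\mu-\mu)+\bar A(\hat\xi(t)-\xi(t))+O(h)$. Hence (3) and Lemma 1 give
$$Reg_T(p)\le Ch^2T+C\epsilon^{-4M-2}+C\sum_{t=\tau}^T\mathbf E\|\hat\xi(t)-\xi(t)\|^2.\tag{8}$$

It remains to describe $\xi(t)$ economically. Define
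$$q(l)=\inf_{|\mathcal C|\le l}\ \sup_p\ \mathbf E_p\,\mathrm{dist}(\xi,\mathcal C)^2,$$
$$\bar d=\inf\{d>0:\ \sup_l l^{2/d}q(l)<\infty\},\qquad \underline d=\sup_p\dim\nu_p.$$
The number $\bar d$ is a quantization dimension [15] that is uniform in $p$. It is at most the upper box dimension of $\Lambda$.

**Theorem 2.** Assume H1)-H3), and consider the rate $N^{-2/(n+d)}$.

1. It is achievable if $d>\bar d$ or $d=n$.
2. It is unavoidable if $0\le d<\underline d$.
3. It is unavoidable for $d=n$ if $\{\mu_p:\nu_p\text{ is absolutely continuous}\}$ is not a Lebesgue null set.

In particular, $\rho(\epsilon,1)\le C\epsilon$ always holds. If $\underline d=\bar d=d>0$, then
$$\rho(\epsilon,1)=\epsilon^{2n/(n+d)+o(1)}.\tag{9}$$

**Proof.** See Appendix D. □

**Corollary 1.** Let $M>n$, and let the eigenvalues of $\bar A$ have moduli $\frac12>\lambda_1\ge\dots\ge\lambda_n>0$. Put $d=n$ if $M\lambda_1\cdots\lambda_n\ge1$. Otherwise define $d$ by
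$$M\lambda_1\cdots\lambda_k\lambda_{k+1}^{d-k}=1,\qquad k=\lfloor d\rfloor.$$
Then (9) holds for Lebesgue almost every alphabet of $M$ letters.

**Proof.** The matrix $\bar A$ does not depend on $\mathcal W$, and $\|\bar A\|<1/2$ in suitable coordinates. Capped at $n$, the affinity dimension of the maps and the Lyapunov dimension of uniform $p$ both equal $d$. The former bounds the upper box dimension of $\Lambda$ for all translations [16]. For linear parts of norm below $1/2$, the latter equals $\dim\nu_p$ for almost all translations [17]. Thus $\bar d\le d\le\underline d$ almost everywhere, and parts 1 and 2 of Theorem 2 give (9). □

For self-similar attractors without overlaps, we obtain the exact order.

*H4) $\bar A=\lambda O$, where $0<\lambda<1$ and $O$ is orthogonal. Moreover, some nonempty bounded open set contains its $M$ images under the maps $\xi\mapsto\bar A\xi+w_i$, and these images are disjoint.*

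**Theorem 3.** Assume H1)-H4), and let $d=\ln M/\ln(1/\lambda)$. The rate
$$\psi(N)=\big(N^2\ln^dN\big)^{-1/(n+d)}$$
is both achievable and unavoidable. In particular,
$$\rho(\epsilon,1)\asymp\epsilon^{2n/(n+d)}\,(\ln1/\epsilon)^{-d/(n+d)}.\tag{10}$$

**Proof.** See Appendix E. □

The logarithm appears because the recent letters that locate $\xi(t)$ also reveal a little about $\mu$. That part of the estimate need not be stored twice.

When there are overlaps, arithmetic enters. Recall that a Pisot number is a real algebraic integer greater than one whose other conjugates lie in the open unit disc.

**Theorem 4.** Assume H1)-H3), with $n=1$, $M=2$ and $\bar A=\lambda\in(\frac12,1)$.

1. For almost every $\lambda$, $\rho(\epsilon,1)\asymp\epsilon$.
2. For every transcendental $\lambda$, $\rho(\epsilon,1)=\epsilon^{1+o(1)}$.
3. If $1/\lambda$ is a Pisot number, then $\rho(\epsilon,1)\le C\epsilon^{1+c}$.

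**Proof.** See Appendix F. □

We now compare these rates with three conventional designs.

*Case 1: No estimate.* The feedback $u=-Ky$ has $e=F\mu-Kv$. Its worst-case regret per step does not vanish as $\epsilon\to0$.

*Case 2: Unlimited memory.* The stationary form of the output feedback policy in [1] is $u=-Ky-F\hat\mu(t)$. Its error $e$ retains the term $-Kv$, so its regret per step has order $\epsilon^2$ if $K\ne0$. This is the level at which (5) and (6) stop.

*Case 3: Estimate kept only in the controller.* If $u=-Ky-F\hat\mu(s)$, some mean lies at distance $cS^{-1/n}$ or more from all $S$ values of $\hat\mu$. Reaching regret $O(\epsilon^2)$ per step therefore needs $S\ge c\epsilon^{-n}$. Under H4), Theorem 3 shows that the optimal order is $S\asymp\epsilon^{-d}(\ln1/\epsilon)^{-d/2}$.

**Remark 2.** The upper bounds use only $\|v(t)\|\le\epsilon$, so they hold for adversarial sensor errors. The lower bounds extend to randomized policies, since one can condition on the random seed in Lemma 3.

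**Remark 3.** The term $\epsilon^{-4M-2}$ in (5) is the one-off cost of the learning stage, which steers the plant far from the origin. We have not optimized it. It is absorbed into the linear term when $T\ge\epsilon^{-4M-4}$.

## IV. Illustrative Examples

**Example 1.** In the predator-prey model (1), $A=B=Q=R=I$. With $\varphi=(1+\sqrt5)/2$, we have $P=\varphi I$ and $\bar A=\lambda I$, where $\lambda=\varphi^{-2}<1/2$. Hypothesis H4) holds for the open $\ell_1$ ball of radius $1/(1-\lambda)$. Hence $d=\ln2/\ln\varphi=1.440\ldots$, and (10) gives the rate stated in the introduction.

**Example 2.** Consider pursuit on a line, with $A=B=Q=1$ and $w(t)=\pm1$. The closed-loop pole solves $R=\lambda/(1-\lambda)^2$. Theorem 3 applies for $R\le2$, and Theorem 4 for $R>2$. Table I lists the outcome, with $L=\ln(1/\epsilon)$. Its last two rows show that an arbitrarily small change in the control weight can change the exponent.

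**Table I. Regret per step of the best static feedback in Example 2**

| $R$ | $\lambda$ | $\rho(\epsilon,1)$ |
|---|---|---|
| $3/4$ | $1/3$ | $\asymp\epsilon^{1.226\ldots}L^{-0.386\ldots}$ |
| $1$ | $\varphi^{-2}$ | $\asymp\epsilon^{1.162\ldots}L^{-0.418\ldots}$ |
| $2$ | $1/2$ | $\asymp\epsilon L^{-1/2}$ |
| almost every $R>2$ | in $(1/2,1)$ | $\asymp\epsilon$ |
| $2+\sqrt5$ | $\varphi^{-1}$ | $O(\epsilon^{1+c})$ |

## V. Conclusions

When the noise has a finite alphabet, a controller can learn its statistics without internal memory. In the cases solved here, memory states and sensor resolution cells are interchangeable down to the level $\epsilon^2$, and the dimension of the optimal closed loop sets the regret that they buy.

Several questions remain open. Theorem 2 does not determine the exponent when $\underline d<\bar d$. The optimal transient and the regime below $\epsilon^2$ are not characterized. Underactuated plants would require a new version of Lemma 2.

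## Appendix A: Proof of Lemma 1

We may assume $J_T<\infty$, since otherwise $\Sigma_{T+1}=\infty$ by (3) and both inequalities are trivial. Let $V(x)=x'Px+2x'\bar A'\Pi\mu$. Completing the square, and using $P+\bar A'\Pi=\Pi$, gives
$$x'Qx+u'Ru+\mathbf EV(Ax+Bu+w)=V(x)+\bar J+\|u+Kx+F\mu\|_\Upsilon^2,$$
where $\bar J=\mathbf EV(w)-\mu'D\mu$. The first $k$ stages therefore cost
$$k\bar J+V(x_0)-\mathbf EV(x(k))+\Sigma_k.\tag{11}$$
Since $V\ge-C$, it follows that $J_T\le T\bar J+\Sigma_{T+1}+C$. The policy $e\equiv0$ shows that $J_T^*\le T\bar J+C$.

By [1, Theorem 1 and Lemma 2], the optimal cost of $\ell$ stages from a state $x$ is a quadratic polynomial in $x$ whose quadratic part tends to $x'Px$ as $\ell\to\infty$. Given $\beta>0$, we can thus fix $\ell$ so that this cost is at least $V(x)-\beta\|x\|^2-C_\beta$, uniformly in $p$.

Apply this bound to the last $\ell$ stages, and apply (11) with $k=T+1-\ell$. By (3), $\mathbf E\|x(k)\|^2\le C(1+\Sigma_k)$. A sufficiently small $\beta$ therefore gives
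$$J_T\ge T\bar J+\tfrac12\Sigma_{T+1-\ell}-C.$$
For $T<\ell$ this holds trivially. In particular $|J_T^*-T\bar J|\le C$, and both inequalities follow. □

## Appendix B: Proof of Lemma 2

Let $r=(1+\|A\|)\epsilon$. For small $\epsilon$, distinct letters are more than $2r$ apart. This is the decoding condition of [1, Section III], and we impose it on a larger set of points.

We assign to each node $a$ a pair $(\gamma_a,s_a)\in\mathbb B(z_a,h)\times\{1,\dots,S\}$ such that, for all $i,j$:

- $\|\gamma_a+w_i-\gamma_b-w_j\|>2r$ whenever $b\ne a$ and $s_b=s_a$;
- $\|\gamma_a+w_i-x_0\|>2r$ whenever $s_a=1$.

Choose the pairs one at a time. The set available to $a$ has total volume at least $cSh^n$. A triple $(b,i,j)$ with $b$ already assigned excludes one ball of radius $2r$ at one memory value. That ball meets the available set only if
$$\|z_b-(z_a+w_i-w_j)\|\le2h+2r\le Ch.$$
The number of such triples is at most $C$ times the load. The second condition excludes $M$ more balls. Since the load is at least one, the excluded volume is at most $C\epsilon^n\cdot c_0Nh^n=Cc_0Sh^n$. For small $c_0$, a choice remains.

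Now decode $(y,s)$ as follows. If $s=1$ and $\|y-x_0\|\le r$, take $a=a(0)$. If $s=s_b$ and $\|y-\gamma_b-w_i\|\le r$, take $a=\delta(b,w_i)$. These regions are disjoint. On them set
$$f(y,s)=\big(B^{-1}(\gamma_a-Ay),\ s_a\big),$$
and set $f=(0,1)$ elsewhere.

The node decoded at time zero is $a(0)$. If the node decoded at time $t$ is $a(t)$, then $z(t)=\gamma_{a(t)}-Av(t)$, $s(t+1)=s_{a(t)}$, and
$$\|y(t+1)-\gamma_{a(t)}-w(t)\|=\|v(t+1)-Av(t)\|\le r.$$
So the next decoded node is $a(t+1)$. By induction, $\|z(t)-z_{a(t)}\|\le h+\|A\|\epsilon$ for all $t$. □

## Appendix C: Proof of Lemma 3

Write $u_t(y,s)$ for the control component of $f_t$, and put $\hat\mu_t(y,s)=-F^{-1}(u_t(y,s)+Ky)$. Under $p$,
$$\hat\mu_t(y(t),s(t))-\mu_p=-F^{-1}(e(t)+Kv(t)),$$
$$y(t)-G\mu_p-\xi(t)=\tilde x(t)+v(t).$$
Let $\mathcal E_{p,t}$ be the event that both vectors have norm at most $h$. Chebyshev's inequality and (3) give
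$$h^2\sum_{t<k}prob_p(\mathcal E_{p,t}^c)\le C(\Sigma_k+k\epsilon^2+1).\tag{12}$$

Fix $t$, and let $Y_{p,s}=\{y\in U:\|\hat\mu_t(y,s)-\mu_p\|\le h\}$. For each $s$, these sets are disjoint as $p$ ranges over $\mathcal P$. On $\mathcal E_{p,t}$ we have $y(t)\in\bigcup_sY_{p,s}$ and $\xi(t)\in\mathbb B(y(t)-G\mu_p,h)$.

The error $v(t)$ is independent of $(x(t),\xi(t))$. The conditional density of $y(t)$ given $\xi(t)$ is therefore at most $\kappa\epsilon^{-n}$. With $g_p=d\sigma_p/d\nu_p\in[0,1]$, we obtain
$$\mathbf E_p\big[g_p(\xi(t))1_{\mathcal E_{p,t}}\big]\le\kappa\epsilon^{-n}\sum_s\int_{Y_{p,s}}\sigma_p\big(\mathbb B(y-G\mu_p,h)\big)\,dy\le\kappa\epsilon^{-n}\eta\sum_s\mathrm{vol}(Y_{p,s}).$$
By disjointness and (7), the sum of these quantities over $p$ is at most $\alpha|\mathcal P|/2$. Since $\mathbf E_pg_p(\xi(t))\ge\alpha$, the average over $p$ of $prob_p(\mathcal E_{p,t}^c)$ is at least $\alpha/2$.

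Average (12) over $p$ with $k=T+1-\ell$, and apply Lemma 1. For $T<\ell$ the claim is trivial. □

## Appendix D: Proof of Theorem 2

*Part 1.* In either case $q(l)\le Cl^{-2/d}$; for $d=n$ this follows from a grid. Put $h=\max\{\epsilon,C_1N^{-1/(n+d)}\}$, with $C_1$ to be chosen. Take a codebook $\mathcal C$ of at most $\lceil h^{-d}\rceil$ points such that $\mathbf E_p\mathrm{dist}(\xi,\mathcal C)^2\le Ch^2$ for all $p$. After projection, we may assume that it lies in a fixed ball containing $\Lambda$.

Fix $b$ with $\|\bar A^b\|\le1/4$. Start $\hat\xi(\tau)$ at any codeword and update it by $\hat\xi\mapsto\bar A\hat\xi+w$. After every $b$ steps, replace it by a nearest codeword. A node records $\hat\mu$, the last codeword, and the fewer than $b$ letters received since.

At a replacement time $t$, let $\hat\xi^-$ be the value before replacement. Then
$$\begin{aligned}\|\hat\xi(t)-\xi(t)\|&\le\mathrm{dist}(\xi(t),\mathcal C)+2\|\hat\xi^--\xi(t)\|\\&\le\mathrm{dist}(\xi(t),\mathcal C)+\tfrac12\|\hat\xi(t-b)-\xi(t-b)\|.\end{aligned}$$
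The root mean square error at the $j$th replacement is thus at most $C(h+2^{-j})$. Between replacements it grows by at most a constant factor. The sum in (8) is therefore at most $C(1+h^2T)$.

There are at most $Ch^{-d}$ choices of codeword and letters. For each of them, at most $C$ lattice points $\hat\mu$ put the target in a given ball of radius $h$, because $G$ is nonsingular. So the load is at most $Ch^{-d}$, which is at most $c_0Nh^n$ for large $C_1$. Lemma 2 and (8) give (5).

*Part 2.* Choose $p^0$ and $d_1$ with $d<d_1<\dim\nu_{p^0}$. The dimension of a measure is the essential supremum of its lower local dimension [18, Chapter 10]. Hence there is a Borel set $X$ with $\nu_{p^0}(X)>0$ and
$$\nu_{p^0}(X\cap\mathbb B(z,r))\le Cr^{d_1}\quad\text{for all }z,r.$$

Let $h=c_1N^{-1/(n+d)}$. Choose an integer $2\le m\le C\ln(1/h)$ with $\|\bar A^m\|\,\mathrm{diam}\,\Lambda\le h$. As $p^1$ ranges over all probability vectors, the means of $p=(1-1/m)p^0+p^1/m$ fill a translate of $m^{-1}\mathrm{conv}\,\mathcal W$. By H2), a maximal family $\mathcal P$ of such vectors with means more than $2h$ apart has $|\mathcal P|\ge c(mh)^{-n}$.

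For $p\in\mathcal P$, generate $\xi$ under $p^0$, take an independent $\zeta$ with law $\nu_p$, and define
$$\sigma_p(\cdot)=\tfrac14\,prob\big(\xi\in X,\ \xi^{(m)}+\bar A^m\zeta\in\cdot\big).$$
We have $p^{\otimes m}\ge(1-1/m)^m(p^0)^{\otimes m}\ge\frac14(p^0)^{\otimes m}$, so $\sigma_p\le\nu_p$. Its mass is the constant $\nu_{p^0}(X)/4$. Since $\xi^{(m)}+\bar A^m\zeta$ lies within $h$ of $\xi$, we may take $\eta=Ch^{d_1}$.

Also $\mathrm{vol}(U)\le C$. Condition (7) thus follows from $Nh^{n+d_1}m^n\le c$. This holds for small $c_1$, because $h^{d_1-d}m^n\le C$. Lemma 3 gives (6).

*Part 3.* For an integer $k$, consider those $p$ for which $\nu_p$ has a density $g$ with $\int\min(g,k)\ge1/2$. By countable subadditivity, their means have positive outer measure for some $k$. We can then choose $\mathcal P$ among them with $|\mathcal P|\ge ch^{-n}$.

Let $\sigma_p$ have density $\min(g,k)$, so that $\alpha=1/2$ and $\eta=Ch^n$. Condition (7) holds for $h=c_1N^{-1/(2n)}$ with $c_1$ small.

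Finally, take $S=1$, so that $N=\epsilon^{-n}$. For a positive exponent $d$, the term $\epsilon^2$ is negligible beside $N^{-2/(n+d)}$. This gives the last two assertions of the theorem. □

## Appendix E: Proof of Theorem 3

Let $p^\circ$ be the uniform vector, with mean $\mu^\circ$ and measure $\nu^\circ$. Under H4), Hutchinson's theorem [19] gives
$$\nu^\circ(\mathbb B(z,r))\le Cr^d\quad\text{for all }z,r.\tag{13}$$
For small $h$, let $m$ and $i_0$ be the least integers with $\lambda^m\le h$ and $\lambda^{i_0}\le m^{-1/2}$. Then
$$m\asymp\ln(1/h),\qquad M^m\asymp h^{-d},\qquad M^{i_0}\asymp m^{d/2},\qquad i_0\le\sqrt m\le m/2.$$

### 1) The tracking stage

A word $\omega=(\omega_0,\dots,\omega_{k-1})$ lists the $k\le m$ latest letters, newest first. Writing $k=m-j$, call it *typical for $\hat\mu$* if
$$\Big\|\sum_{i<k}(\omega_i-\hat\mu)\Big\|\le(j+1)\sqrt m.$$
The nodes are the pairs $(\hat\mu,\omega)$ with $\omega$ typical, and $\hat\xi=\sum_{i<k}\bar A^i\omega_i$.

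Start at time $\tau$ with the empty word, which is always typical. When a letter arrives, put it in front and keep the longest typical prefix of length at most $m$. If $k(t)$ is the stored length, then $\|\hat\xi(t)-\xi(t)\|\le C\lambda^{k(t)}$.

### 2) The tracking error

Let $\mathcal F_{t,j}$ be the event that the latest $m-j$ letters at time $t$ are not typical. On this event, either their sum deviates from its expectation by more than $(j+1)\sqrt m/2$, or $\|\hat\mu-\mu\|>(j+1)/(2\sqrt m)$.

For small $h$ we have $\tau\ge m$, and the rounding error of $\hat\mu$ is at most $1/(4\sqrt m)$. Applying Hoeffding's inequality to each coordinate in both alternatives gives
$$prob(\mathcal F_{t,j})\le C\exp(-c(j+1)^2).$$

For $t>\tau$, either $k(t)=\min\{k(t-1)+1,m\}$, or $k(t)=m-j-1$ for some $j$ such that $\mathcal F_{t,j}$ occurs. Therefore
$$\lambda^{2k(t)}\le\lambda^2\lambda^{2k(t-1)}+\lambda^{2m}\Big(1+\sum_{j=0}^{m-1}\lambda^{-2(j+1)}1_{\mathcal F_{t,j}}\Big).$$
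The last bracket has expectation at most $C$. Iteration yields $\mathbf E\lambda^{2k(t)}\le\lambda^{2(t-\tau)}+Ch^2$, so the sum in (8) is at most $C(1+h^2T)$.

### 3) The load

Fix a ball $\mathbb B(z,h)$. For each word, at most $C$ values of $\hat\mu$ put the target in this ball. Words of length at most $m/2$ thus contribute at most $CM^{m/2}$ nodes.

Consider a contributing word of length $k=m-j>m/2$, with average $\bar\omega$. Typicality gives $\|\bar\omega-\hat\mu\|\le2(j+1)/\sqrt m$, and so
$$\Big\|G\bar\omega+\bar A\sum_{i<k}\bar A^i\omega_i-z\Big\|\le\frac{C(j+1)}{\sqrt m}.\tag{14}$$

Fix all letters except the first $i_0$. Changing those $i_0$ letters moves $\bar\omega$ by at most $Ci_0/k\le C/\sqrt m$. Since $\bar A$ is nonsingular, (14) confines $\sum_{i<i_0}\bar A^i\omega_i$ to one ball of radius $C(j+1)/\sqrt m$.

For uniformly random letters, this partial sum lies within $C/\sqrt m$ of a variable with law $\nu^\circ$. By (13), at most a fraction $C(j+1)^dm^{-d/2}$ of the choices of the first $i_0$ letters is possible. The load is therefore at most
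$$1+CM^{m/2}+C\sum_{j\ge0}M^{m-j}(j+1)^dm^{-d/2}\le Ch^{-d}(\ln1/h)^{-d/2}.$$

Lemma 2 applies once $h\ge\epsilon$ and $Nh^{n+d}(\ln1/h)^{d/2}$ exceeds a suitable constant. This expression increases with $h$ for small $h$. Both conditions therefore hold for $h=\max\{\epsilon,C_1\sqrt{\psi(N)}\}$, if we choose $C_1$ large and then $\epsilon_0$ small. Inequality (8) now gives (5).

### 4) The lower bound

Let $h=c_1\sqrt{\psi(N)}$. By H2), each $\mu$ near $\mu^\circ$ is the mean of some $p$ with $\|p-p^\circ\|\le C\|\mu-\mu^\circ\|$. Choose $\mathcal P$ in this way, with means forming a maximal subset of $\mathbb B(\mu^\circ,c_2/\sqrt m)$ whose points are more than $2h$ apart. Then $|\mathcal P|\ge c(h\sqrt m)^{-n}$.

For $p\in\mathcal P$, let $Z$ be the likelihood ratio of the first $m$ letters of $\xi$ under $p$ against $p^\circ$. For a small constant $c_2$,
$$\mathbf E_pZ=\Big(M\sum_ip_i^2\Big)^m=\big(1+M\|p-p^\circ\|^2\big)^m\le2.$$
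By Markov's inequality, the measure $\sigma_p(\cdot)=prob_p(Z\le4,\ \xi\in\cdot)$ has mass at least $1/2$. Since $\|\xi-\xi^{(m)}\|\le Ch$, (13) gives
$$\sigma_p(\mathbb B(z,h))\le4\,prob_{p^\circ}\big(\xi^{(m)}\in\mathbb B(z,Ch)\big)\le Ch^d.$$

The set $\Lambda$ is covered by $M^{i_0}$ balls of radius $C/\sqrt m$, and $U$ lies within $C/\sqrt m$ of $\Lambda+G\mu^\circ$. Hence $\mathrm{vol}(U)\le Cm^{(d-n)/2}$.

Condition (7) therefore follows from $Nh^{n+d}m^{d/2}\le c$, which holds for small $c_1$. Lemma 3 gives (6). Finally, $\epsilon^2=o(\psi(\epsilon^{-n}))$, which yields (10). □

## Appendix F: Proof of Theorem 4

The hypotheses of Theorem 2 on $\nu_p$ are unaffected by an invertible affine change of $\xi$. We may thus take the letters to be $\pm1$, with probabilities $p$ and $1-p$.

*Parts 1 and 2.* The upper bound is Theorem 2 with $d=1$.

Peres and Solomyak [20] proved that, for each $p\in[1/3,2/3]$, the measure $\nu_p$ is absolutely continuous for almost every $\lambda\in(p^p(1-p)^{1-p},1)$. By Fubini's theorem, for almost every $\lambda>1/2$ it is absolutely continuous for almost every $p$ in an interval around $1/2$. Part 3 of Theorem 2 then proves part 1.

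Varjú [21] proved that $\dim\nu_{1/2}=1$ for every transcendental $\lambda\in(1/2,1)$. Part 2 of Theorem 2 then proves part 2.

*Part 3.* Let $\theta=1/\lambda$ be a Pisot number. By Theorem 2, it suffices to show that $\bar d<1$. We use two classical facts:

- The product $\prod_{i\ge0}\cos(\lambda^is)$ does not tend to zero as $s\to\infty$ (Erdős [22]).
- Distinct values of $\xi^{(k)}$ are at least $c\lambda^k$ apart (Garsia [23]).

Since $|p\exp(\mathrm is)+(1-p)\exp(-\mathrm is)|\ge|\cos s|$, the first fact and the Riemann-Lebesgue lemma show that no $\nu_p$ is absolutely continuous.

We next follow Garsia's entropy argument [24]. Let $H_k(p)$ be the Shannon entropy of $\xi^{(k)}$, and suppose that $H_k(p)\ge k\ln\theta$ for all $k$. Spread each atom uniformly over an interval of length $c\lambda^k$. These intervals are disjoint, so the resulting densities $g_k$ satisfy
$$\int g_k\ln g_k=-H_k(p)+k\ln\theta-\ln c\le C.$$
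They live on a fixed interval and are therefore uniformly integrable. Their weak limit $\nu_p$ would be absolutely continuous, a contradiction.

The relatively open sets $\{p:H_k(p)<k\ln\theta\}$ thus cover $[0,1]$. Take a finite subcover and use $H_{jk}\le jH_k$. This gives a single $k$ and a number $\beta>0$ such that
$$H_k(p)\le k\ln\theta-3\beta\quad\text{for all }p.$$

Write $\xi=\sum_{i\ge0}\lambda^{ik}X_i$, where the $X_i$ are independent copies of $\xi^{(k)}$. Call $(X_0,\dots,X_{j-1})$ *good* if its empirical entropy is at most $k\ln\theta-2\beta$. Counting by types shows that there are at most $C\theta^{jk}\exp(-\beta j)$ good sequences. By uniform continuity of entropy and Hoeffding's inequality, the sequence fails to be good with probability at most $C\exp(-2\beta_1j)$, for some $\beta_1>0$ independent of $p$.

Form a codebook from the sums $\sum_{i<j}\lambda^{ik}X_i$ of the good sequences, together with a grid of mesh $\theta^{-jk}\exp(\beta_1j)$ covering $\Lambda$. Its mean square error is at most $C\theta^{-2jk}$ for every $p$. Its size is at most $C\theta^{jkd}$, for some $0<d<1$ independent of $j$. Hence $q(l)\le Cl^{-2/d}$, and $\bar d<1$. □
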